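# Global tracking of stably stratified planar growth in the Vertical Gradient Freeze process with melt convection

Claude

*Autonomous unpublished manuscript*

**Abstract.** This contribution treats the tracking problem for the Vertical Gradient Freeze process in three space dimensions. The plant is a two-phase Stefan problem in a cylinder, coupled to the Navier–Stokes–Boussinesq equations in the melt. The reference is a planar growth trajectory whose vertical temperature gradient lies between positive constants, whose interface keeps away from the ends, and whose derivatives are bounded near them. The two heater powers are proportional feedbacks of the mean temperatures at the bottom and the top. If the gains lie between an explicit threshold and the heat transfer coefficients of the heaters, every weak solution of the undisturbed loop with bounded initial enthalpy and finite kinetic energy converges exponentially to the reference. Neither the threshold nor the guaranteed rate depends on the Rayleigh number. The phase boundary is confined to an exponentially thin layer around the planned plane, and the loop is input-to-state stable with respect to heat losses and stirring. Conversely, the stability estimate cannot hold uniformly in the Rayleigh number if the reference starts with an inverted layer in the melt.

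## 1 Introduction

In the Vertical Gradient Freeze (VGF) process, a semiconductor melt is solidified in an upright crucible, starting from a seed at the bottom. A good crystal requires that a) the phase boundary stays plane, b) growth rate and temperature gradient follow a plan, and c) material which has already been grown is not molten again.

Ecklebe et al. [1] turned these demands into a tracking problem. They neglect the flow in the melt and take the phase boundary to be plane, which leaves a one-dimensional two-phase Stefan problem. They then compare the temperature with a vertically shifted reference and propose a collocated feedback. Their Lyapunov argument is unconditional only for the constant reference at melting temperature. For other references it requires an unverified bound on the interface motion.

Backstepping designs for the linearised one-dimensional model followed in [2, 3]. Nonlinear results in one dimension include setpoint stabilisation [4], enthalpy-based tracking [5], and tracking for a one-phase model with second-order interface dynamics [6]. With melt flow, the problem has been approached by numerical optimal control [7]. To the author's knowledge, no closed-loop tracking theorem is available for a model that contains the flow. Thus demand a) and the absence of convection have been hypotheses of the stability theory, although the controller is supposed to bring them about.

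Convection is a real obstacle. Buoyancy destroys the comparison principle and the $L^1$ contraction of the Stefan problem, and the flow is not known to be smooth or unique. In the classical energy method [8], the exchange between thermal and kinetic energy cancels for a linear temperature profile. The profile of a growing crystal is curved, kinked and time-dependent, and leaves terms that call for a smallness condition.

The remedy used here is to let the shift of [1] vary from point to point. The associated functional is the local available potential energy of Holliday and McIntyre [9]. For single-phase fluids, its budget with diffusion and a time-dependent reference is discussed in [10, 11]. The present contribution incorporates the latent heat, controls the boundary terms by feedback, and shows that the dissipation dominates the functional for errors of any size.

### 1.1 Objective and structure of the paper

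The objective is to prove that two scalar inputs and two scalar measurements make the convective three-dimensional plant follow a stably stratified planar reference, globally and at every Rayleigh number, under the gain condition (10).

Section 2 introduces the model and Section 3 the admissible references. Section 4 contains the feedback and the main estimate, Theorem 1. Section 5 derives uniform bounds for the shape of the interface, the mean growth rate and remelting. Section 6 shows that stable stratification of the melt cannot be dropped. The detailed steps are given in the appendices.

## 2 Modelling of the VGF process

The crucible is $\Omega=D\times(0,\ell)$, where $D\subset\mathbb R^2$ is a bounded Lipschitz domain. Points are written as $x=(x',z)$, and $\hat z$ is the upward unit vector. As in [1], the index $\circ$ stands for s (solid, bottom) or l (liquid, top). The end faces are $\Gamma_\circ=D\times\{z_\circ\}$ with $z_{\rm s}=0$, $z_{\rm l}=\ell$ and orientations $\delta_{\rm s}=-1$, $\delta_{\rm l}=1$. The norm of $L^2(\Omega)$ is $\|\cdot\|$.

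The temperature $T$ is replaced by $\theta=k_\circ(T-T_{\rm m})$, with the conductivities $k_\circ$ and the melting temperature $T_{\rm m}$. Let $c_\circ>0$ be the inverse diffusivities and $L>0$ the latent heat per volume. The enthalpy $H$ equals $c_{\rm s}\theta$ for $\theta<0$, equals $L+c_{\rm l}\theta$ for $\theta>0$, and lies in $[0,L]$ for $\theta=0$. Hence $\theta=\beta(H)$ with a nondecreasing Lipschitz function $\beta$. With the velocity $v$, the plant reads

$$
\begin{aligned}
\partial_tH+c_{\rm l}\,v\cdot\nabla\theta&=\Delta\theta,\qquad \operatorname{div}v=0&&\text{in }\Omega,\\
\partial_tv+(v\cdot\nabla)v-\nu\Delta v+\nabla p&=G\theta\hat z+f&&\text{in }\{\theta>0\},\\
v&=0&&\text{in }\{\theta<0\}\text{ and on }\partial\Omega .
\end{aligned}\tag{1}
$$

Herein, $\nu>0$ is the viscosity and $f$ is a stirring force, for instance that of a travelling magnetic field. With the other data fixed, the buoyancy coefficient $G>0$ is proportional to the Rayleigh number.

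The outputs $\eta_\circ(t)$ are the means of $\theta$ over $\Gamma_\circ$. Each end heater is an isothermal disc which exchanges heat with its face through a coefficient $h_\circ>0$. Its power per area $u_\circ(t)$ is the input. Eliminating the disc temperature gives $\partial_n\theta=j$ with

$$
j=u_\circ-h_\circ(\theta-\eta_\circ)+d\quad\text{on }\Gamma_\circ,\qquad j=d\quad\text{on the side wall}.\tag{2}
$$

The disturbance $d$ collects lateral heat losses as well as actuator and sensor errors. For horizontally uniform fields with $v=0$ and $d=0$, this is the model of [1].

Throughout, $H_0\in L^\infty(\Omega)$, $d\in L^\infty(\partial\Omega\times\mathbb R_+)$ and $f\in L^\infty(\mathbb R_+;L^2)$. The initial velocity $v_0$ lies in $L^2_{\rm div}(\Omega)$, the $L^2$ closure of the solenoidal test fields. Put $K=\frac12\|v\|^2$ and $\lambda_\nu=\nu\pi^2/\ell^2$, so that $\nu\|\nabla v\|^2\ge\lambda_\nu\|v\|^2$ on $H^1_0$.

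**Definition 1.** A *weak solution* is a pair $(H,v)$ with $H(0)=H_0$ and $\operatorname{div}v=0$ such that, on bounded time intervals,

$$
H\in L^\infty,\quad \theta=\beta(H)\in L^2H^1,\quad \partial_tH\in L^2(H^1)^*,\quad v\in L^\infty L^2\cap L^2H^1_0,
$$

and the following conditions hold.

(W1) For almost every $t$ and all $\psi\in H^1(\Omega)$,
$$
\langle\partial_tH,\psi\rangle+\int_\Omega\big(\nabla\theta\cdot\nabla\psi+c_{\rm l}\,\psi\,v\cdot\nabla\theta\big)=\int_{\partial\Omega}j\psi .
$$

(W2) One has $v=0$ almost everywhere on $\{\theta<0\}$. The momentum equation with initial value $v_0$ holds against solenoidal fields in $C_c^\infty(O)$. Here $O\subset\Omega\times[0,\infty)$ is relatively open, differs from $\{\theta>0\}$ by a null set, and contains each $(x,0)$ such that $\theta_0=\beta(H_0)$ has a positive lower bound near $x$.

(W3) For each $\lambda\in[0,\lambda_\nu]$ and almost every $t$,
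$$
\mathrm e^{\lambda t}K(t)+\int_0^t\mathrm e^{\lambda s}\big(\nu\|\nabla v\|^2-\lambda K\big)ds\le \tfrac12\|v_0\|^2+\int_0^t\mathrm e^{\lambda s}\!\int_\Omega(G\theta\hat z+f)\cdot v\,ds .
$$

Condition (W3) is implied by the usual strong energy inequality. No structure is imposed on the phase boundary. Several crystals, melt inclusions and mushy regions, where $\theta=0$ on a set of positive volume, are all admitted.

## 3 Feedforward control

A *reference* is a classical planar solution $(\theta_{\rm r}(z,t),\gamma_{\rm r}(t))$ of

$$
c_\circ\partial_t\theta_{\rm r}=\partial_z^2\theta_{\rm r},\qquad \theta_{\rm r}(\gamma_{\rm r},t)=0,\qquad L\dot\gamma_{\rm r}=\partial_z\theta_{\rm r}(\gamma_{\rm r}-,t)-\partial_z\theta_{\rm r}(\gamma_{\rm r}+,t)\tag{3}
$$

on $[0,\ell]\times[0,\infty)$, with $0<\gamma_{\rm r}<\ell$ and with $\theta_{\rm r}$ having the sign of $z-\gamma_{\rm r}$. The derivatives in (3) are continuous on the closure of each phase. The functions $\gamma_{\rm r}$ and $g_\circ(t)=\partial_z\theta_{\rm r}(z_\circ,t)$ are $C^1$. Such solutions are delivered by the flatness-based planning recalled in [1, Sec. 3]. The feedforward inputs are $\delta_\circ g_\circ$, the planned outputs are $\eta_{\circ,\rm r}=\theta_{\rm r}(z_\circ,\cdot)$, and the planned enthalpy is $H_{\rm r}$.

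**Assumption 1.** There are constants $0<q\le Q$ and $a>0$ such that, for all $t$,

$$
q\le\partial_z\theta_{\rm r}\le Q,\tag{4a}
$$
$$
a\le\gamma_{\rm r}\le\ell-a,\qquad |\partial_z^2\theta_{\rm r}|\le\frac q{8a}\ \text{ for }|z-z_\circ|<a,\qquad c_\circ|\dot g_\circ|\le\frac q{8a^2}.\tag{4b}
$$

Condition (4a) says that warmer material lies above colder material. Condition (4b) is not a smallness condition. It holds for small $a$ whenever the interface keeps away from the ends and the two derivatives are bounded. The reference need not be slow or come to rest.

Large errors involve temperatures which the reference does not attain. Therefore, for the analysis only, $\theta_{\rm r}$ is continued to a function $U(y,t)$ of $y\in\mathbb R$. Fix a smooth nondecreasing $\chi$ with $\chi=0$ on $[0,1]$ and $\chi=1$ on $[2,\infty)$. Set $U=\theta_{\rm r}$ on $[0,\ell]$ and, for $s\ge0$,

$$
\delta_\circ U(z_\circ+\delta_\circ s,t)=\big(1-\chi(s/a)\big)\big(|\eta_{\circ,\rm r}|+g_\circ s\big)+\chi(s/a)\,Q(\ell+s).\tag{5}
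$$

The continuation need not solve the heat equation. Outside the crucible, its slope $g=\partial_yU$ is

$$
g=(1-\chi)g_\circ+\chi Q+a^{-1}\chi'\cdot\big(Q\ell-|\eta_{\circ,\rm r}|+(Q-g_\circ)s\big).
$$

Since $|\eta_{\circ,\rm r}|\le Q\ell$ and $2a\le\ell$, one has $g\ge g_\circ$ there, with equality for $s\le a$. Moreover,

$$
q\le g\le\bar g\quad\text{on }\mathbb R,\qquad\int_{\mathbb R}(g-Q)_+\,dy\le4Q\ell,\tag{6}
$$

where $\bar g$ depends only on $Q$ and $\ell/a$.

## 4 Collocated feedback

### 4.1 Error definitions

Let $e=\theta-\theta_{\rm r}$. In [1], the whole reference is shifted until the two interfaces coincide. Here every point is given its own shift $\sigma(x,t)$, defined by

$$
\theta(x,t)=U\big(z+\sigma(x,t),t\big).\tag{7}
$$

Thus $Y=z+\sigma$ is the height at which the reference has the temperature found at $x$. On the phase boundary, $\sigma=\gamma_{\rm r}-z$. By (6), $\sigma$ and $e$ have the same sign and

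$$
q|\sigma|\le|e|\le\bar g|\sigma|.\tag{8}
$$

### 4.2 Control law

The collocated law of [1] with fixed reference is applied to the face means:

$$
u_\circ=\delta_\circ g_\circ-\kappa_\circ(\eta_\circ-\eta_{\circ,\rm r}).\tag{9}
$$

It needs no observer and no information on the interface or the flow. The gains are required to satisfy

$$
2/a\le\kappa_\circ\le h_\circ.\tag{10}
$$

For orientation, $a=0.1\,$m gives the threshold $20\,{\rm m}^{-1}$, which is the gain used in [1]. With $\bar e$ the mean of $e$ over $\Gamma_\circ$, the flux (2) on this face becomes

$$
j=\delta_\circ g_\circ-\kappa_\circ e-(h_\circ-\kappa_\circ)(e-\bar e)+d.\tag{11}
$$

**Proposition 1.** *For every reference and $0<\kappa_\circ\le h_\circ$, the closed loop has a global weak solution.*

This auxiliary statement ensures that the theorems below are not vacuous. Appendix C proves it by the penalisation approach of [12, 13].

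### 4.3 Stability analysis

Let $Z(\xi,t)$ be the height of the enthalpy value $\xi$ in the reference, that is, $U(Z(\xi,t),t)=\beta(\xi)$. Then $Y=Z(H,t)$. The Lyapunov function candidate is

$$
V=E+\frac{c_{\rm l}}GK,\qquad E=\int_\Omega\int_{H_{\rm r}(z,t)}^{H(x,t)}\big(Z(\xi,t)-z\big)\,d\xi\,dx.\tag{12}
$$

Its decay is measured by

$$
\mathcal D=\|\nabla\sigma\|^2+\frac1\ell\int_{\Gamma_{\rm s}\cup\Gamma_{\rm l}}\sigma^2 .
$$

Let $c_{\min}$ and $c_{\max}$ be the smaller and the larger of $c_{\rm s},c_{\rm l}$, and put $\Lambda=L+5c_{\max}Q\ell$.

**Lemma 1.** *Under Assumption 1,*
$$
\frac{c_{\min}q}2\|\sigma\|^2+L\int_{\{(z-\gamma_{\rm r})\theta<0\}}|z-\gamma_{\rm r}|\,dx\ \le\ E\ \le\ \Lambda\ell\,\mathcal D .
$$

If the crystal is the region below a graph $z=\gamma(x')$, the second term equals $\frac L2\|\gamma-\gamma_{\rm r}\|^2_{L^2(D)}$.

In what follows, $\dot E\le R$ means that $\zeta(t)E(t)\le\zeta(0)E(0)+\int_0^t(\dot\zeta E+\zeta R)$ for every nonnegative $\zeta\in C^1$ and almost every $t$.

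**Lemma 2.** *Under Assumption 1 and (10), every weak solution of the closed loop satisfies*
$$
\dot E\le-\frac q2\,\mathcal D-c_{\rm l}\int_\Omega\theta v_z+\int_{\partial\Omega}\sigma d .
$$

Both lemmas are proved in Appendix B. The mechanism behind Lemma 2 is as follows. For $0\le Y\le\ell$, conduction contributes $-g(Y)|\nabla Y|^2$ and the motion of the reference contributes $-g(Y)$, both up to vertical derivatives. Up to one more vertical derivative, their sum is the perfect square $-g(Y)|\nabla\sigma|^2$. The Stefan condition of the reference carries this identity across the latent heat. Convection leaves only the work of buoyancy, which the kinetic energy cancels.

Let $C_\Omega$ be a constant in the trace inequality $\|\sigma\|^2_{L^2(\partial\Omega)}\le C_\Omega\mathcal D$.

**Theorem 1.** *Let Assumption 1 and (10) hold, let $G>0$ be arbitrary, and set*
$$
\lambda=\min\Big\{\frac q{4\ell\,(L+5c_{\max}Q\ell)},\ \frac{\nu\pi^2}{\ell^2}\Big\}.
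$$
*Every weak solution of the closed loop satisfies, for almost every $t$,*
$$
V(t)+\frac q8\int_0^t\mathrm e^{-\lambda(t-s)}\mathcal D\,ds\le \mathrm e^{-\lambda t}V(0)+\int_0^t\mathrm e^{-\lambda(t-s)}\Big(\frac{2C_\Omega}q\|d\|^2_{L^2(\partial\Omega)}+\frac{c_{\rm l}}{2G\lambda_\nu}\|f\|^2\Big)ds.\tag{13}
$$

*Proof.* Lemma 1 gives $\lambda E\le\frac q4\mathcal D$. Young's inequality gives
$$
\int_{\partial\Omega}\sigma d\le\frac q8\mathcal D+\frac{2C_\Omega}q\|d\|^2_{L^2(\partial\Omega)},\qquad \lambda K+\int_\Omega f\cdot v\le\nu\|\nabla v\|^2+\frac{\|f\|^2}{2\lambda_\nu}.
$$
Apply Lemma 2 with $\zeta=\mathrm e^{\lambda t}$ and add (W3) multiplied by $c_{\rm l}/G$. The terms $\int\theta v_z$ cancel, and (13) remains. ∎

Without disturbances, the temperature error, the misplaced phase and the flow therefore decay exponentially from any admissible initial state, at a rate free of $G$.

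The term $\mathcal D$ carries further information. Where $\theta\ne0$ one has $\nabla\theta-g(Y)\hat z=g(Y)\nabla\sigma$. So $\bar g^2\mathcal D$ bounds the mean square deviation of the gradient from the one planned for the same temperature. Where $\theta=0$ one has $|\nabla\sigma|=1$, so $\mathcal D$ also bounds the mushy volume.

Condition (W2) has not been used. Any force that does no positive work, such as a Coriolis force or a Darcy drag, may thus be added to (1).

## 5 Shape of the interface and remelting

The process demands concern every point of the interface. The next result, proved in Appendix B.3, therefore turns (13) into a uniform bound. Let $\sigma_0$ be the initial shift.

**Theorem 2.** *Let Assumption 1 and (10) hold. There is a constant $C$, depending only on $\Omega,c_\circ,L,\nu,q,Q,a$, such that every weak solution of the closed loop satisfies $\|\sigma(t)\|_{L^\infty}\le\varepsilon(t)$ for almost every $t$, where*
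$$
\varepsilon(t)=C\big(1+\sqrt G\big)\Big[\mathrm e^{-\lambda t/2}\Big(\|\sigma_0\|_{L^\infty}+\frac{\|v_0\|}{\sqrt G}\Big)+\|d\|_{L^\infty}+\frac{\|f\|_{L^\infty L^2}}{\sqrt G}\Big].
$$

Define the local crystal height by $\gamma(x',t)=|\{z:\theta(x',z,t)<0\}|$.

**Corollary 1.** *Under the same hypotheses, the following holds up to null sets.*

*a) The material is solid for $z<\gamma_{\rm r}(t)-\varepsilon(t)$ and liquid for $z>\gamma_{\rm r}(t)+\varepsilon(t)$. Moreover, $|\theta-\theta_{\rm r}|\le\bar g\,\varepsilon(t)$ throughout the crucible.*

*b) Above every $x'$, the mean growth rate $(\gamma(x',t+\tau)-\gamma(x',t))/\tau$ differs from the planned one by at most $2\varepsilon(t)/\tau$.*

*c) If $\gamma_{\rm r}$ is nondecreasing, the part of the crystal present at time $t$ that is ever molten again lies in a layer of thickness $2\varepsilon(t)$.*

*Proof.* The sign of $\theta$ is that of $z+\sigma-\gamma_{\rm r}$. With (8), this gives a) and $|\gamma-\gamma_{\rm r}|\le\varepsilon$. Since $\varepsilon$ is nonincreasing, b) and c) follow. ∎

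For $d=0$ and $f=0$ the layer shrinks exponentially, and b) gives convergence even on windows as short as $\tau=\varepsilon(t)^{1/2}$.

If the crystal starts ahead of the plan, the reference may be replaced, in the spirit of [1], by a vertical translate that satisfies Assumption 1. The bound in c) then involves the initial distance from that translate, and not the offset.

## 6 Necessity of the stratification

Let $d=0$, $f=0$, $H_0=H_{\rm r}(\cdot,0)$ and $v_0=\epsilon\sqrt G\,w_0$ with a fixed field $w_0$. Under the hypotheses of Theorem 1, Lemma 1 and (8) give

$$
\|e(t)\|^2+G^{-1}\|v(t)\|^2\le N\epsilon^2\tag{14}
$$

with $N$ independent of $G$, $\epsilon$ and $t$. An inverted layer in the melt, however thin or short-lived, destroys this property.

**Theorem 3.** *Let $\theta_{\rm r}$ be a reference with $\partial_z\theta_{\rm r}(z_*,0)<0$ for some $z_*\in(\gamma_{\rm r}(0),\ell)$. Let $0<\kappa_\circ\le h_\circ$, $d=0$ and $f=0$. There is a smooth solenoidal field $w_0$, compactly supported in the melt, with the following property. For all $N,t_*>0$ and all sufficiently large $G$, there are arbitrarily small $\epsilon>0$ for which a weak solution with the above data violates (14) on a subset of $(0,t_*)$ of positive measure.*

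The proof in Appendix D reduces the claim to the inviscid Rayleigh–Taylor instability. For trajectory planning, it is thus not enough to keep the melt above the melting temperature. The sign of its gradient has to be checked as well.

## 7 Conclusion and outlook

Under Assumption 1 and the gain condition (10), a controller designed on the one-dimensional model tracks globally on the convective three-dimensional plant. Planarity of the interface and decay of the flow are consequences of the closed loop at every Rayleigh number.

Several questions remain open. The results use the Boussinesq approximation with constant coefficients in each phase. Condition (10) excludes an exactly uniform heater flux, $h_\circ=0$. The growth rate is controlled in the mean over time windows, and differentiability of the interface is not claimed. Finally, references whose gradient touches zero are not covered, nor is a feedback that updates the shift during growth.

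## References

[1] S. Ecklebe, F. Woittennek, J. Winkler, C. Frank-Rotsch, N. Dropka, Towards model based control of the Vertical Gradient Freeze crystal growth process, arXiv:1908.02519 (2019).

[2] S. Ecklebe, F. Woittennek, J. Winkler, Control of the Vertical Gradient Freeze crystal growth process via backstepping, IFAC-PapersOnLine 53(2) (2020) 7758–7764.

[3] S. Ecklebe, N. Gehring, Backstepping-based tracking control of the vertical gradient freeze crystal growth process, arXiv:2301.05631 (2023).

[4] S. Koga, M. Krstic, Single-boundary control of the two-phase Stefan system, Systems Control Lett. 135 (2020) 104573.

[5] B. Petrus, Z. Chen, H. El-Kebir, J. Bentsman, B. G. Thomas, Solid boundary output feedback control of the Stefan problem: the enthalpy approach, IEEE Trans. Automat. Control 68(6) (2023) 3485–3500.

[6] S. Koga, M. Krstic, Safe trajectory tracking of the Stefan problem with second-order moving boundary dynamics, arXiv:2605.25084 (2026).

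[7] B. Baran, P. Benner, J. Heiland, J. Saak, Optimal control of a Stefan problem fully coupled with incompressible Navier–Stokes equations and mesh movement, An. Ştiinţ. Univ. Ovidius Constanţa Ser. Mat. 26(2) (2018) 11–40.

[8] D. D. Joseph, Stability of Fluid Motions II, Springer, 1976.

[9] D. Holliday, M. E. McIntyre, On potential energy density in an incompressible, stratified fluid, J. Fluid Mech. 107 (1981) 221–225.

[10] A. Scotti, B. White, Diagnosing mixing in stratified turbulent flows with a locally defined available potential energy, J. Fluid Mech. 740 (2014) 114–135.

[11] R. Tailleux, Negative APE dissipation as the fundamental criterion for double diffusive instabilities, arXiv:2306.12536 (2023).

[12] J. R. Cannon, E. DiBenedetto, G. H. Knightly, The bidimensional Stefan problem with convection: the time dependent case, Comm. Partial Differential Equations 8 (1983) 1549–1604.

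[13] E. DiBenedetto, M. O'Leary, Three-dimensional conduction-convection problems with change of phase, Arch. Rational Mech. Anal. 123 (1993) 99–116.

[14] H. W. Alt, S. Luckhaus, Quasilinear elliptic-parabolic differential equations, Math. Z. 183 (1983) 311–341.

[15] O. A. Ladyženskaja, V. A. Solonnikov, N. N. Ural'ceva, Linear and Quasilinear Equations of Parabolic Type, AMS, 1968.

[16] J. Wolf, Existence of weak solutions to the equations of non-stationary motion of non-Newtonian fluids with shear rate dependent viscosity, J. Math. Fluid Mech. 9 (2007) 104–138.

## Appendix A Transformations

### A.1 The reference flux as a function of enthalpy

The time argument is suppressed. On $[0,\ell]$ set $F=b=g$. At $y=z_\circ+\delta_\circ s$ with $s>0$, set

$$
F(y)=g_\circ+c_\circ\int_{z_\circ}^y\partial_tU\,dy',\qquad b(y)=g_\circ-\frac q{4a}\min\{s,2a\}.
$$

By (3), (4b) and (5), $c_\circ|\partial_tU|\le\frac q{8a}+\frac{qs}{8a^2}$ for $s\le2a$, and $\partial_tU=0$ for $s\ge2a$. Integration yields $|F-g_\circ|\le\frac q{4a}\min\{s,2a\}$. Hence, on all of $\mathbb R$,

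$$
\min\{g,F\}\ge b\ge q/2.\tag{A.1}
$$

The difference $\rho=g-F$ vanishes on $[0,\ell]$. It is Lipschitz in $y$ with a constant depending only on $Q,\ell,a$.

For $\xi\notin[0,L]$ put $\hat F(\xi)=F(Z(\xi))$. There $\partial_tZ=-\partial_tU/g$, $\partial_\xi Z=1/(c_\circ g)$ and $\partial_yF=c_\circ\partial_tU$. For $\xi\in[0,L]$ one has $Z=\gamma_{\rm r}$, and one puts $\hat F(\xi)=g(\gamma_{\rm r}-)-\dot\gamma_{\rm r}\xi$. The Stefan condition in (3) says precisely that $\hat F$ is continuous at $\xi=L$. Therefore

$$
\partial_tZ=-\partial_\xi\hat F\ \text{ on }\mathbb R,\qquad \hat F\ge q\ \text{ on }[0,L].\tag{A.2}
$$

### A.2 Chain rule

Let $\varphi(s)=s$, or $\varphi(s)=(s-k)_+$ with $k>0$. Define

$$
\Phi(\xi,z,t)=\int_{H_{\rm r}(z,t)}^\xi\varphi\big(Z(\xi',t)-z\big)d\xi',\qquad E_\varphi=\int_\Omega\Phi(H,z,t)\,dx .
$$

With $\varphi_\pm$ the positive and negative parts of $\varphi$, one also has $\Phi=\int_{-\infty}^\xi\varphi_+(Z-z)\,d\xi'+\int_\xi^\infty\varphi_-(Z-z)\,d\xi'$. So $\Phi$ is convex in $\xi$ and Lipschitz in $t$ on bounded sets. It is differentiable in $t$ unless $z$ or $z+k$ equals $\gamma_{\rm r}(t)$. By (A.2), for the two choices of $\varphi$,

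$$
\partial_t\Phi(H)=g(z)-\hat F(H),\qquad\text{respectively}\qquad\partial_t\Phi(H)=\big(F(z+k)-\hat F(H)\big)\mathbf 1_{\{\sigma>k\}}.\tag{A.3}
$$

Following [14], extend $H$ and $\Phi$ constantly to negative times. Convexity gives

$$
E_\varphi(s)-E_\varphi(s-\tau)\le\big\langle H(s)-H(s-\tau),\varphi(\sigma(s))\big\rangle+\int_\Omega\big[\Phi(H(s-\tau),z,s)-\Phi(H(s-\tau),z,s-\tau)\big].
$$

Multiply by $\zeta(s)/\tau$, integrate over $(0,t)$ and let $\tau\to0$. The left-hand side converges at Lebesgue points $t$. The first term on the right converges because $\varphi(\sigma)\in L^2H^1$ and $\partial_tH\in L^2(H^1)^*$. The second converges by dominated convergence after shifting $s$ by $\tau$. Thus

$$
\dot E_\varphi\le\langle\partial_tH,\varphi(\sigma)\rangle+\int_\Omega\partial_t\Phi(H).\tag{A.4}
$$

The same argument applies when $\varphi(\sigma)$ is replaced by a nondecreasing Lipschitz function of $\theta$ times a smooth nonnegative function of $x$.

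## Appendix B Stability analysis

### B.1 Proof of Lemma 1

Let $\varphi$ be as in A.2, $w=\varphi(\sigma)$ and $S(x')=\operatorname{ess\,sup}_z|w(x',z)|$. The substitution $y=Z(\xi)$ gives

$$
\Phi(H)=\int_J|\varphi(y-z)|\,dm(y),
$$

where $J$ is the closed interval between $z$ and $Y$. The measure $m$ is $c_\circ g\,dy$ plus an atom of mass at most $L$ at $\gamma_{\rm r}$. The mass is exactly $L$ if $\gamma_{\rm r}$ lies strictly between $z$ and $Y$, that is, if $(z-\gamma_{\rm r})\theta<0$. Since $g\ge q$, the lower bound of the lemma follows.

By (6), $m\le c_{\max}Q\,dy+\mu$, where $\mu$ is independent of $x$ and has mass at most $L+4c_{\max}Q\ell$. For $y\in J$ one has $|\varphi(y-z)|\le S$. Hence, on each vertical line,

$$
\int_0^\ell\Phi\,dz\le\frac{c_{\max}Q\ell}2S^2+\int_{\mathbb R}\int_{\{z:\,|\varphi(y-z)|\le S\}}|\varphi(y-z)|\,dz\,d\mu(y).
$$

The inner integral is at most $S^2$, so

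$$
\frac{c_{\min}q}2\|w\|^2\le E_\varphi\le\Lambda\int_DS^2\,dx'.\tag{B.1}
$$

For $w=\sigma$, the estimate $2S\le|\sigma(x',0)|+|\sigma(x',\ell)|+\int_0^\ell|\partial_z\sigma|\,dz$ and the Cauchy–Schwarz inequality give $\int_DS^2\le\ell\mathcal D$. ∎

### B.2 Proof of Lemma 2

By (A.3), (A.4) and (W1),

$$
\dot E\le-\int_\Omega\big[\nabla\theta\cdot\nabla\sigma+\hat F(H)-\partial_z\theta_{\rm r}\big]-c_{\rm l}\int_\Omega\sigma\,v\cdot\nabla\theta+\int_{\partial\Omega}j\sigma .\tag{B.2}
$$

**Convection.** At fixed time, $Y$ is a function of $\theta$ alone, so $Y\nabla\theta$ is a gradient. Since $v$ is solenoidal and vanishes on $\partial\Omega$,

$$
\int_\Omega\sigma\,v\cdot\nabla\theta=-\int_\Omega z\,v\cdot\nabla\theta=\int_\Omega\theta v_z .
$$

**Interior terms.** Let $B$ be the primitive of $b$ that equals $U$ on $[0,\ell]$. Where $\theta\ne0$, one has $\nabla\theta=g(Y)\nabla Y$ and $\nabla\sigma=\nabla Y-\hat z$. With (A.1),

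$$
\begin{aligned}
\nabla\theta\cdot\nabla\sigma+\hat F(H)&=g(Y)|\nabla Y|^2+F(Y)-\partial_z\theta\\
&\ge b(Y)\big(|\nabla\sigma|^2+2\partial_zY\big)-\partial_z\theta\\
&\ge\frac q2|\nabla\sigma|^2+\partial_z\big(2B(Y)-\theta\big).
\end{aligned}
$$

Almost everywhere on $\{\theta=0\}$, the gradients of $\theta$, $Y$ and $B(Y)$ vanish and $|\nabla\sigma|=1$. By (A.2), the final inequality holds there too. After integration and insertion of (11), the face $\Gamma_\circ$ contributes to (B.2), apart from the disturbance,

$$
\int_{\Gamma_\circ}\big[R-\kappa_\circ\sigma e-(h_\circ-\kappa_\circ)\sigma(e-\bar e)\big],\qquad R=\delta_\circ\big(g_\circ\sigma+\theta+\theta_{\rm r}-2B(Y)\big).
$$

**Boundary terms.** On a face, $\sigma$ is a nondecreasing function of $e$. Chebyshev's integral inequality therefore gives $\int_{\Gamma_\circ}\sigma(e-\bar e)\ge0$, and the last term can be dropped.

Put $s=|\sigma|$. If $Y\in[0,\ell]$, then $B(Y)=\theta$ and $\delta_\circ\sigma\le0$, so $R=|e|-g_\circ s$. If $Y$ lies beyond the face under consideration, then $\delta_\circ\sigma=s$ and $\delta_\circ(B(Y)-\theta_{\rm r})\ge g_\circ s-\frac{qs^2}{8a}$. In both cases,

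$$
R\le|e|-g_\circ s+\frac{qs^2}{4a}.
$$

For $s\le a$, (4b) and (5) give $|e|-g_\circ s\le\frac{qs^2}{16a}$. For $s>a$, one has $|e|\le s|e|/a$. Since $qs\le|e|$, it follows that

$$
R\le\frac5{4a}\,\sigma e.\tag{B.3}
$$

It remains to consider $Y$ beyond the opposite face. Then $\delta_\circ\sigma=-s$ with $s>\ell\ge 2a$. From $0<b\le g$ one obtains $|B(Y)-\theta_{\rm r}|\le|e|$. Hence
$$
R=-g_\circ s-|e|+2|B(Y)-\theta_{\rm r}|\le|e|\le s|e|/a,
$$
and (B.3) holds again.

Finally, (8), (10) and (B.3) give $R-\kappa_\circ\sigma e\le-\frac{3q}{4a}\sigma^2\le-\frac q{2\ell}\sigma^2$. Collecting the terms proves the lemma. ∎

### B.3 Proof of Theorem 2

The proof is a De Giorgi iteration whose levels are the shifted references. Two standard facts are used [15, Ch. II]. First, in three space dimensions,

$$
\|w\|^2_{L^{10/3}(\Omega\times I)}\le C\Big(\operatorname*{ess\,sup}_I\|w\|^2+\int_I\|w\|_{H^1}^2\Big).\tag{B.4}
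$$

Second, let $0\le X_{i+1}\le C_1C_2^iX_i^{1+\alpha}$ with $\alpha>0$ and $C_2>1$. Then $X_i\to0$ provided $X_0\le C_1^{-1/\alpha}C_2^{-1/\alpha^2}$. This is called the iteration lemma below.

**Truncated estimate.** For $k>0$ let $w=(\sigma-k)_+$ and $e_k=(\theta-U(z+k))_+\le\bar gw$. Write $E_k$ for the corresponding functional, and let $S$ be as in B.1. On $\{w>0,\ \theta\ne0\}$,

$$
\nabla\theta\cdot\nabla w+\hat F(H)-F(z+k)=g(Y)|\nabla w|^2+\partial_ze_k-\rho(Y)+\rho(z+k).
$$

On $\{w>0,\ \theta=0\}$ the same identity holds with $\hat F(H)\ge q$ in place of $g(Y)$.

Here $Y=z+k+w$. Thus $|\rho(Y)-\rho(z+k)|\le Cw$, and the difference vanishes unless $z>\ell-k-S$. Its integral over a vertical line is at most $CS(k+S)$.

On the faces, the terms with $\kappa_\circ$ and $h_\circ-\kappa_\circ$ are nonpositive as in B.2. What remains, apart from $d$, is $\delta_\circ(g_\circ w-e_k)$. By (4b), (5) and (6), $|g(y)-g_\circ|\le C|y-z_\circ|$ for all $y$. Hence this term is also at most $CS(k+S)$.

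For the convective term, let $\Psi(\theta,z)=\int_{-\infty}^\theta(U^{-1}(\theta')-z-k)_+\,d\theta'$. The gradient of $\Psi(\theta(x),z)$ is $w\nabla\theta-e_k\hat z$, so $\int_\Omega w\,v\cdot\nabla\theta=\int_\Omega v_ze_k$. Altogether, (A.3), (A.4) and (W1) give

$$
\dot E_k+q\|\nabla w\|^2\le C\int_DS(k+S)+\|d\|_{L^\infty}\int_{\partial\Omega}w+C\|v\|\,\|w\|.
$$

Let $A(t)=\{w(\cdot,t)>0\}$. The Sobolev, trace and Hölder inequalities give

$$
\int_DS^2\le C\|w\|\,\|w\|_{H^1},\qquad\int_DS+\int_{\partial\Omega}w+\|w\|\le C|A(t)|^{1/3}\|w\|_{H^1}.
$$

Suppose that $\|d\|_{L^\infty}+\|v(t)\|\le M$ on a time interval and $k\le2M$. Then Young's inequality and (B.1) yield, on this interval,

$$
\dot E_k+\frac q2\|w\|^2_{H^1}\le C\|w\|^2+CM^2|A(t)|^{2/3},\qquad C^{-1}\|w\|^2\le E_k\le C\|w\|\,\|w\|_{H^1}.\tag{B.5}
$$

**Iteration.** Let $t_0\ge2$, and let $M$ be such a bound on $I_0$, where

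$$
I_i=(t_0-1-2^{-i},t_0),\qquad k_i=M(2-2^{-i}),\qquad X_i=M^{-2}\int_{I_i}\|(\sigma-k_i)_+\|^2dt .
$$

The measure $m_i$ of $\{\sigma>k_{i+1}\}$ in $\Omega\times I_i$ is at most $4^{i+1}X_i$. Use (B.5) with $k=k_{i+1}$ and the weight $\zeta^2$. Here $0\le\zeta\le1$, $\zeta=0$ before $I_i$, $\zeta=1$ on $I_{i+1}$ and $|\dot\zeta|\le2^{i+2}$. Since $2\zeta\dot\zeta E_k\le\frac q4\|\zeta w\|^2_{H^1}+C4^i\|w\|^2$, (B.4) gives

$$
\|\zeta w\|^2_{L^{10/3}(\Omega\times I_i)}\le CM^2\big(4^iX_i+m_i^{2/3}\big).
$$

By Hölder's inequality, as long as $X_i\le1$,

$$
X_{i+1}\le M^{-2}\|\zeta w\|^2_{L^{10/3}}\,m_i^{2/5}\le C\,16^iX_i^{16/15}.
$$

Choose $M=C'\operatorname{ess\,sup}_{I_0}(\|\sigma\|+\|v\|)+\|d\|_{L^\infty}$ with a large constant $C'$. Then $X_0\le2/C'^2$ is small, and the iteration lemma gives $\sigma\le2M$ on $\Omega\times(t_0-1,t_0)$.

On the initial interval, take $I_i=(0,2)$ and $\zeta=1$, and add $\|\sigma_0\|_{L^\infty}$ to $M$. Then $E_{k_i}(0)=0$, and the same argument applies.

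The lower bound for $\sigma$ follows by the reflection $z\mapsto\ell-z$, $\theta\mapsto-\theta$, $H\mapsto L-H$, which preserves everything used above.

Finally, $\|\sigma\|+\|v\|\le C(1+\sqrt G)\sqrt V$ by Lemma 1, and $E(0)\le\Lambda|D|\,\|\sigma_0\|^2_{L^\infty}$ by (B.1). Inserting (13) completes the proof. ∎

## Appendix C Existence of weak solutions

All bounds below refer to an arbitrary bounded time interval. Subsequences are chosen diagonally.

**Heat equation with a given drift.** Let $\tilde v\in L^\infty L^2\cap L^2H^1_0$ be solenoidal. By (11), (W1) with the drift $\tilde v$ has bounded boundary data and the bilinear form

$$
\int_\Omega(\nabla\theta\cdot\nabla\psi+c_{\rm l}\psi\,\tilde v\cdot\nabla\theta)+\sum_\circ\int_{\Gamma_\circ}\big(\kappa_\circ\theta+(h_\circ-\kappa_\circ)(\theta-\eta_\circ)\big)\psi .
$$

This form is coercive on $H^1$. Each implicit Euler step with time-averaged data is thus a coercive variational inequality and has a solution.

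Test with $\theta$, and with $w=(\theta-k)_+$ for $k>\|\theta_0\|_{L^\infty}$. The drift drops out in both cases. The first test bounds $\theta$ in $L^2H^1$. The second gives $\sup\|w\|^2+\int\|w\|_{H^1}^2\le C|\{\theta>k\}|$, and hence

$$
(k'-k)^2\,|\{\theta>k'\}|^{3/5}\le C\,|\{\theta>k\}|\qquad(k'>k).
$$

The iteration lemma bounds $\theta$ from above, and likewise from below. These bounds do not depend on $\tilde v$.

It follows that the time derivative of $H$ is bounded in $L^2(H^1)^*$ in terms of $\|\tilde v\|_{L^2L^2}$. So $H$ is precompact in $L^2(H^1)^*$ by the Aubin–Lions lemma. The inequality $c_{\min}\|\theta-\theta'\|^2\le\langle H-H',\theta-\theta'\rangle$ then makes $\theta$ precompact in $L^2L^2$. The limit solves (W1) with the drift $\tilde v$, and $\theta=\beta(H)$ by monotonicity. By A.2, the same estimates hold in continuous time.

**Penalised system.** Proceed on successive intervals of length $1/n$. On each, first solve the heat equation with the delayed drift $\tilde v_n(t)=v_n(t-1/n)$, taken to be zero for $t<1/n$. Then construct, by Galerkin's method, a Leray–Hopf solution of

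$$
\partial_tv_n+(v_n\cdot\nabla)v_n-\nu\Delta v_n+\nabla p_n+n(\theta_n)_-v_n=G\theta_n\hat z+f\quad\text{in }\Omega .
$$

It satisfies (W3) for all $t$, with the drag term added on the left.

Along a subsequence, $\theta_n\to\theta$ in $L^2L^2$, while $v_n$ and $\tilde v_n$ converge weakly to the same $v$. Both are bounded in $L^{10/3}$. Hence (W1) passes to the limit. So does (W3), whose left-hand side is a nonnegative quadratic form in $v$. The bound $\iint(\theta_n)_-|v_n|^2\le C/n$ gives $v=0$ on $\{\theta<0\}$.

**The liquid region.** Let $O$ consist of the points of $\Omega\times[0,\infty)$ having a neighbourhood on which $\theta_n$ has a common positive lower bound for all large $n$. Clearly $\theta>0$ almost everywhere on $O$.

Consider a cylinder $P=B_r\times(t_1,t_2)$ with $B_r\subset\Omega$, and a level $k>0$. Let $P_i$ be cylinders shrinking geometrically from $P$ to an inner cylinder with half the radius and a later starting time. Put

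$$
k_i=\tfrac k2(1+2^{-i}),\qquad w=(k_i-\theta_n)_+,\qquad A_i=P_i\cap\{\theta_n<k_i\}.
$$

Test with $-\zeta^2w$, where $\zeta$ cuts off between $P_i$ and $P_{i+1}$. Since $\theta_n$ is bounded, the associated convex density lies between $c_{\min}w^2/2$ and $C\mathbf 1_{\{w>0\}}$. With (B.4),

$$
4^{-i}|A_{i+1}|^{3/5}\le C\|\zeta w\|^2_{L^{10/3}}\le C4^i\iint_{A_i}(1+|\tilde v_n|)\le C4^i|A_i|^{7/10}.
$$

As $7/10>3/5$, the iteration lemma gives $\theta_n\ge k/2$ on the inner cylinder whenever $|A_0|<\epsilon_0$. The threshold $\epsilon_0$ depends only on $k$, the size of $P$, the material constants, and bounds for $\|\theta_n\|_{L^\infty}$ and $\|\tilde v_n\|_{L^{10/3}(P)}$.

If $t_1=0$ and $\theta_0\ge k$ on $B_r$, no cut-off in time is needed. Since $\theta_n\to\theta$ in measure, this proves

$$
\theta_0\ge k\text{ on }B_r,\quad\big|\{\theta\le k\}\cap(B_r\times(0,t_2))\big|<\epsilon_0\quad\Longrightarrow\quad B_{r/2}\times[0,t_2)\subset O.\tag{C.1}
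$$

Here $\epsilon_0$ is uniform in $t_2\le1$. Taking $t_2$ small shows that $O$ contains the initial points required in (W2).

Let $\mu$ be a weak limit of the measures $|\tilde v_n|^{10/3}dx\,dt$, and put $P_r=B_r(x_0)\times(t_0-r^2,t_0+r^2)$. At almost every $(x_0,t_0)$ with $2k:=\theta(x_0,t_0)>0$, differentiation of measures gives

$$
|\{\theta\le k\}\cap P_r|=o(r^5),\qquad\mu(\overline{P_r})=O(r^5).
$$

Rescale $P_r$ parabolically to unit size. The drift becomes $r\tilde v_n$. For small $r$ and large $n$, its $L^{10/3}$ norm is at most $1$ and the smallness condition holds. So $(x_0,t_0)\in O$, and $O$ differs from $\{\theta>0\}$ by a null set.

**Momentum equation.** By a partition of unity in time, it suffices to consider test fields supported in $\omega'\times I$, where $\omega'\Subset\omega$ are smooth open sets and $\overline{\omega\times I}$ is a compact subset of $O$. There the drag vanishes for large $n$.

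In the manner of [16], write $v_n=\Pi v_n+\nabla\phi_n$ on $\omega$, with $\Pi$ the orthogonal projection onto $L^2_{\rm div}(\omega)$. The function $\phi_n$ is harmonic, so $\Pi v_n$ is bounded in $L^2(I;H^1(\omega'))$. The equation makes $\Pi v_n$ weakly equicontinuous in time. Hence $\Pi v_n\to\Pi v$ strongly in $L^2(\omega'\times I)$, and $v_n\otimes v_n-\nabla\phi_n\otimes\nabla\phi_n$ converges weakly to the corresponding expression for $v$.

The remaining term $\operatorname{div}(\nabla\phi_n\otimes\nabla\phi_n)=\frac12\nabla|\nabla\phi_n|^2$ vanishes against solenoidal fields, as does its counterpart for $v$. This proves (W2) and Proposition 1. ∎

## Appendix D Inverted layers

Let $\Omega_{\rm l}=D\times(\gamma_{\rm r}(0),\ell)$ and $g_0=\partial_z\theta_{\rm r}(\cdot,0)$. Choose a solenoidal test field $w_0$, supported in $\Omega_{\rm l}\cap\{g_0<0\}$, whose vertical component does not vanish identically.

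Suppose that Theorem 3 fails. Then there are $N$, $t_*$ and $G_m\to\infty$ such that, for each $m$ and all small $\epsilon$, the solutions from Appendix C satisfy (14) almost everywhere on $(0,t_*)$.

Put $t_m=G_m^{-1/4}$, which may be assumed to be smaller than $\min\{1,t_*\}$. Choose open sets $\omega_m\Subset\Omega_{\rm l}$ exhausting $\Omega_{\rm l}$, with $\theta_{\rm r}>0$ on $\overline{\omega_m}\times[0,t_m]$. For fixed $m$, (14) gives $\theta\to\theta_{\rm r}$ in $L^2$ as $\epsilon\to0$, while the bounds entering (C.1) remain uniform. Covering $\overline{\omega_m}$ by finitely many balls shows that $\omega_m\times[0,t_m)\subset O$ for small $\epsilon$. Fix such values $\epsilon_m\to0$.

Introduce

$$
\tau=\sqrt{G_m}\,t,\qquad \vartheta_m=\frac e{\epsilon_m},\qquad w_m=\frac v{\epsilon_m\sqrt{G_m}}.
$$

On $\omega_m\times[0,G_m^{1/4})$, these functions are weak solutions of

$$
\begin{aligned}
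\partial_\tau\vartheta_m+w_{m,z}\,\partial_z\theta_{\rm r}&=c_{\rm l}^{-1}G_m^{-1/2}\Delta\vartheta_m-\epsilon_m\operatorname{div}(\vartheta_mw_m),\\
\partial_\tau w_m+\nabla p_m-\vartheta_m\hat z&=\nu G_m^{-1/2}\Delta w_m-\epsilon_m\operatorname{div}(w_m\otimes w_m),
\end{aligned}
$$

with initial values $0$ and $w_0$. By (14), a subsequence converges weakly-$*$ on bounded intervals to a pair $(\vartheta,w)\in L^\infty(0,\infty;L^2(\Omega))$. The right-hand sides tend to zero against test functions.

The relation $\theta_-w_m=0$ passes to the limit and shows that $w=0$ below $\gamma_{\rm r}(0)$. As $w(\tau)\in L^2_{\rm div}(\Omega)$, it is orthogonal to all gradients on $\Omega_{\rm l}$, so $w(\tau)\in L^2_{\rm div}(\Omega_{\rm l})$. With $\Pi$ the projection onto this space, the limit equations are $\partial_\tau\vartheta=-g_0w_z$ and $\partial_\tau w=\Pi(\vartheta\hat z)$. Therefore

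$$
\partial_\tau^2w=\mathcal Aw,\qquad\mathcal Aw=-\Pi(g_0w_z\hat z),\qquad w(0)=w_0,\quad\partial_\tau w(0)=0 .
$$

The operator $\mathcal A$ is bounded and self-adjoint, so $w(\tau)=\cosh(\tau\sqrt{\mathcal A})\,w_0$. Since $(\mathcal Aw_0,w_0)=-\int g_0w_{0,z}^2>0$, the spectral measure of $w_0$ charges $(0,\infty)$. Hence $\|w(\tau)\|\to\infty$, which contradicts the boundedness of $w$. This proves Theorem 3. ∎
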